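# Limits of Sparse Coding for Low-rank Updates in Time-varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A low-rank change in an $N$-node graph can be estimated by sparse coding over a dictionary built from the current graph, such as outer products of its eigenvectors. We ask how much a better dictionary can help. Our test update adds all edges between two random node sets; it has rank 2 and is valid for every positive graph. We bound the number $s$ of atoms needed to approximate half of these updates to 1% in Frobenius norm, using a dictionary of polynomial size that does not depend on the update. If the coefficient vector has $\ell_2$-norm comparable to the update, every dictionary needs $s=\Omega(N^2/\log^2N)$, and a block construction attains this order. Our main results allow large coefficients that cancel, where counting gives only $\Omega(N/\log N)$. If each atom is an outer product with one eigenvector factor and one arbitrary factor, then $s=\tilde\Omega(N^{4/3})$ for unrestricted real coefficients, and $s=\tilde\Omega(N^{3/2})$ for polynomially bounded ones. If the atoms are $\mathbf g\mathbf g^\top$, and each unit vector $\mathbf g$ is at constant distance from the span of any $q\le N$ others, then $s=\tilde\Omega(N\sqrt q)$ for polynomially bounded coefficients. The case of arbitrary atoms with arbitrary coefficients remains open.

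**Index Terms**—Time-varying graphs, low-rank matrices, sparse approximation, dictionary design, lower bounds

## I. Introduction

Filters in *graph signal processing* (GSP) [1] are defined by a graph, which must be revised when the relationships between nodes drift. Bagheri, Cheung, Eadie and Ortega [2] model one revision $\mathbf P=\mathbf W^{(2)}-\mathbf W^{(1)}$ of the adjacency matrix as low-rank. They then estimate $\mathbf P$ by *orthogonal matching pursuit* (OMP) over a dictionary whose span is

$$
\operatorname{span}\{\mathbf v_i\mathbf v_i^\top,\ \mathbf v_1\mathbf v_i^\top+\mathbf v_i\mathbf v_1^\top\}_{i=1}^N, \tag{1}
$$

where the $\mathbf v_i$ are orthonormal eigenvectors of $\mathbf W^{(1)}$. Their optimality theorem assumes that the update is sparse in this dictionary.

There are natural ways to strengthen the method. One could use all products $\mathbf v_i\mathbf v_j^\top$, add individual edges, or pair eigenvectors with vectors learned from past data. A rank-2 matrix has only $O(N)$ parameters, so one might hope that some dictionary of polynomial size represents it with about $N$ atoms. Counting parameters or supports does not exclude this.

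We exclude it in three settings. Below, $m$ is the dictionary size, $s$ is the number of atoms needed for half of our random rank-2 updates, and $\tilde\Omega$ hides logarithmic factors.

- For *stable* codes over arbitrary atoms, we determine the trade-off: $s\log^2(em/s)$ must be of order at least $N^2$, and this is attained (Theorems 1 and 4).
- For outer products *anchored* on one side to an orthonormal basis, and $m$ polynomial in $N$, we prove $s=\tilde\Omega(N^{4/3})$ with no condition on the coefficients or on the other factor. Polynomially bounded coefficients give $\tilde\Omega(N^{3/2})$ (Theorem 2). This covers the three extensions above, for every graph.
- For atoms $\mathbf g\mathbf g^\top$, with $m$ and the coefficients polynomially bounded, we prove $s=\tilde\Omega(N\sqrt q)$ whenever each vector is well separated from the span of any $q\le N$ others (Theorem 3). The selected atoms may be arbitrarily ill-conditioned.

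The stable case follows quickly from known inequalities. The main contribution is Theorems 2 and 3, which allow cancellation. We know of no earlier superlinear bound for these dictionaries that does so.

Section II reviews related work, and Section III formulates the problem. Section IV develops the lower bounds, Section V gives the construction, and Section VI concludes. The two longer proofs are in the appendices.

## II. Related Work

### A. Time-Varying Graph Learning

Changes in a graph have been modeled as small in Frobenius norm [3], sparse in the edges [4], or low-rank [2]. We do not compare these priors. We study the step in [2] that replaces the low-rank prior by sparsity in a dictionary. Our bounds concern the existence of a code, so they apply to every algorithm that searches for one.

### B. Limits of Sparse Approximation

Earlier bounds relevant here are of two kinds.

The first kind counts supports. Mulayoff and Michaeli [5] use this approach to determine how redundant a dictionary must be to approximate all vectors. It allows arbitrary coefficients, but it sees only the $O(N)$ bits in our updates and stops at $s=\Omega(N/\log m)$.

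The second kind controls the coefficients. Examples are the coherence analysis of OMP [6] and the recent approximation lower bounds of Elbrächter and Petersen [7], which assume a lower Riesz bound. Theorem 1 is of this kind. It is a close relative of the bounds of Aubrun and Szarek [8] on polytopes that approximate the set of density matrices.

### C. Linear Data Structures

An exact code $\mathbf P=\sum_i c_i\mathbf A_i$ computes $\langle\mathbf P,\mathbf M\rangle$ from $s$ stored values $\langle\mathbf A_i,\mathbf M\rangle$. Our question is therefore an approximate, real-valued form of the *vector-matrix-vector* problem. Block tables give about $N^2/\log^2N$ word operations [9], [10], and Theorem 4 adapts that idea.

Over $\mathbb F_2$, lower bounds for the systematic model [11], [12] are superlinear in $N$ only when the extra storage is $o(N^2)$. For general linear data structures, an $\omega(N)$ bound is stated as open in [12], and stronger bounds would yield new rigid matrices [13]. Our results allow any polynomial storage, but they are over $\mathbb R$ and restrict the atoms or the coefficients. They do not settle that problem.

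Our proofs borrow several ideas. Appendix A decodes every row from a few revealed columns, as in the simultaneous-message lower bound of [14]. Appendix B combines conditioning to remove correlations [15], Nyström-type sampling [16], and Maurey's empirical method [17].

## III. Problem Formulation

### A. Definitions

An adjacency matrix is *valid* if it is symmetric and non-negative with zero diagonal. We write $\langle\mathbf A,\mathbf B\rangle=\operatorname{Tr}(\mathbf A^\top\mathbf B)$, and $\|\cdot\|$ for the Euclidean norm of a vector. The number of nodes $N=2n$ is even and sufficiently large. Logarithms are natural, and implied constants are absolute unless stated otherwise.

### B. Graph Update Model

Split the nodes into left and right halves, with indicator vectors $\mathbf 1_{\rm L}$ and $\mathbf 1_{\rm R}$. Let $\mathbf x$ have independent uniform signs on the left and zeros on the right. Independently, let $\mathbf y$ have uniform signs on the right and zeros on the left. Define

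$$
\mathbf a=\tfrac12(\mathbf 1_{\rm L}+\mathbf x),\qquad \mathbf b=\tfrac12(\mathbf 1_{\rm R}+\mathbf y),\qquad \mathbf P=\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top .
$$

The update $\mathbf P$ has rank at most 2, and $\mathbf W+\mathbf P$ is valid for every valid $\mathbf W$.

**Concrete Example:** Two regions open a shared market. Each county decides independently whether to join, and every pair of participants from different regions gains one unit of similarity.

Let $|\mathbf a|$ and $|\mathbf b|$ be the numbers of ones. Call the update *balanced* if both lie in $[0.45n,0.55n]$, which has probability $1-o(1)$. We test approximations against

$$
\mathbf T=\frac{\mathbf x\mathbf y^\top+\mathbf y\mathbf x^\top}{\sqrt2\,n},\qquad \|\mathbf T\|_F=1 .
$$

Since $\|\mathbf P\|_F^2=2|\mathbf a||\mathbf b|$, a balanced update satisfies

$$
\frac{\langle\mathbf P,\mathbf T\rangle}{\|\mathbf P\|_F}=\frac{\sqrt{|\mathbf a||\mathbf b|}}{n}\ge0.45,\qquad \|\mathbf P\|_F^2\le\frac{N^2}{6}. \tag{2}
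$$

### C. Sparse Coding Problem

A *dictionary* is a list $\mathbf A_1,\dots,\mathbf A_m$ of real $N\times N$ matrices of unit Frobenius norm. It may depend on the current graph in any way, but not on $\mathbf x$ or $\mathbf y$. An *$s$-sparse code* of $\mathbf P$ is a vector $\mathbf c$ with at most $s$ nonzero entries such that

$$
\mathbf X=\sum_i c_i\mathbf A_i\quad\text{satisfies}\quad\|\mathbf X-\mathbf P\|_F\le\tfrac1{100}\|\mathbf P\|_F .
$$

The code is *$\kappa$-stable* if $\|\mathbf c\|\le\kappa\|\mathbf P\|_F$. It is *$\Lambda$-bounded*, for $\Lambda\ge1$, if $\max_i|c_i|\le\Lambda\|\mathbf P\|_F$. We set

$$
L=\log(4mN\Lambda),
$$

with $\Lambda=1$ in this formula when no coefficient bound is imposed.

Stability holds when the Gram matrix of the selected atoms has smallest eigenvalue at least $(1.01/\kappa)^2$. Boundedness with $\Lambda=N^{100}$ is far weaker: it permits massive cancellation and still gives $L=O(\log(mN))$.

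## IV. Lower Bound Development

### A. Concentration Lemmas

We use two published inequalities for a vector $\boldsymbol\sigma$ of independent uniform signs. First, a polynomial $f(\boldsymbol\sigma)$ of degree at most 2 satisfies $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for $p\ge2$ [18]. Second, by the Hanson–Wright inequality [19], a matrix $\mathbf B$ of rank at most $r$ and operator norm at most 1 satisfies

$$
\Pr\big(|\boldsymbol\sigma^\top\mathbf B\boldsymbol\sigma-\operatorname{Tr}\mathbf B|>\tau\big)\le2e^{-\Omega(\min\{\tau^2/r,\ \tau\})}. \tag{3}
$$

**Lemma 1.** *For fixed matrices $\mathbf B_1,\dots,\mathbf B_K$ of Frobenius norm at most 1, and $1\le s\le K$,*

$$
\mathbb E\max_{|I|\le s}\sum_{i\in I}\langle\mathbf B_i,\mathbf T\rangle^2\le\frac{4e\,s\log^2(eK/s)}{n^2}.
$$

*Proof.* Each $Z_i=\langle\mathbf B_i,\mathbf T\rangle$ is bilinear in $\mathbf x,\mathbf y$ and has $L^2$-norm at most $1/n$. Its $L^p$-norm is thus at most $p/n$. By Hölder's and Jensen's inequalities, the left side is at most

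$$
s^{1-2/p}\Big(\sum_i\mathbb E|Z_i|^p\Big)^{2/p}\le s\,(K/s)^{2/p}p^2/n^2 .
$$

Take $p=2\log(eK/s)$. ∎

**Lemma 2.** *There is a constant $\delta_1>0$ with the following property. Fix at most $e^{\delta_1N}$ subspaces of $\mathbb R^N$, each of dimension at most $\delta_1N$. With probability $1-o(1)$, all their orthogonal projectors $\boldsymbol\Pi$ satisfy $\|\boldsymbol\Pi\mathbf x\|^2+\|\boldsymbol\Pi\mathbf y\|^2\le N/100$.*

*Proof.* If $\delta_1\le1/500$, each of the two terms has mean at most $N/500$. By (3), it exceeds $N/200$ with probability $e^{-\Omega(N)}$. Choose $\delta_1$ small enough for a union bound. ∎

Lemma 1 gives the counting bound $s=\Omega(N/\log(2m))$ for every dictionary. Indeed, the possible matrices $\mathbf X/\|\mathbf P\|_F$ have a $0.1$-net of size $(22m)^s$, and by (2) some net point must have inner product at least $0.34$ with $\mathbf T$.

### B. Stable Codes

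**Theorem 1.** *For any dictionary, if at least half of the updates have $\kappa$-stable $s$-sparse codes, with $s\le m$, then*

$$
s\log^2(em/s)=\Omega(N^2/\kappa^2).
$$

*Proof.* With probability at least $1/4$, the update is balanced and has such a code, with support $I$. Then (2) and Cauchy–Schwarz give

$$
0.44\le\frac{\langle\mathbf X,\mathbf T\rangle}{\|\mathbf P\|_F}\le\kappa\Big(\sum_{i\in I}\langle\mathbf A_i,\mathbf T\rangle^2\Big)^{1/2}.
$$

Square, take expectations, and apply Lemma 1. ∎

**Corollary 1.** *Fix a space of matrices of dimension $o(N^2)$, such as (1). With probability $1-o(1)$, every matrix in it has relative error at least $1/2-o(1)$.*

*Proof.* Apply Lemma 1 to an orthonormal basis of the space, with $s=K$. The projection of $\mathbf T$ onto the space has norm $o(1)$ in probability. The best approximation has $\|\mathbf X\|_F\le\|\mathbf P\|_F$, so $\langle\mathbf P-\mathbf X,\mathbf T\rangle\ge(1/2-o(1))\|\mathbf P\|_F$. ∎

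The random rank-1 updates $\mathbf u\mathbf u^\top$ discussed in [2] fare no better. For a uniform unit vector $\mathbf u$ and symmetric $\mathbf A$,

$$
\mathbb E(\mathbf u^\top\mathbf A\mathbf u)^2=\frac{(\operatorname{Tr}\mathbf A)^2+2\|\mathbf A\|_F^2}{N(N+2)}.
$$

The space (1) has dimension $2N-1$ and contains $\mathbf I$. It therefore captures an expected fraction $(5N-2)/(N(N+2))$ of the energy of $\mathbf u\mathbf u^\top$.

### C. Anchored Dictionaries

Theorem 1 leaves a possible escape: two nearly equal atoms with large opposite coefficients create a direction that is absent from the dictionary. We now allow this.

Let $\{\mathbf u_i\}$ and $\{\mathbf v_j\}$ be orthonormal bases of $\mathbb R^N$, possibly equal. Let $\mathbf z_1,\dots,\mathbf z_M$ be arbitrary unit vectors. The *anchored dictionary* consists of the $m=2NM$ atoms $\mathbf u_i\mathbf z_l^\top$ and $\mathbf z_l\mathbf v_j^\top$.

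**Theorem 2.** *Suppose $L\le N^{1/4}$, and at least half of the updates have $s$-sparse codes in an anchored dictionary.*

*(a) For arbitrary real coefficients, $s=\Omega(N^{4/3}/L^{2/3})$.*

*(b) If the codes are $\Lambda$-bounded, $s=\Omega(N^{3/2}/L)$.*

If both bases are the eigenvectors of $\mathbf W^{(1)}$, the theorem covers every outer product with one eigenvector factor. Each atom of [2] is a combination of at most four such products. If one basis is the standard basis, it covers an edge-sparse matrix plus a spectrally sparse matrix. No assumption on the eigenvectors is needed.

In essence, a few columns of a very sparse code would reveal almost all of $\mathbf a$, while carrying too little information to do so. See Appendix A for the proof.

### D. Dictionaries of Symmetric Rank-1 Matrices

We next remove the anchor and consider atoms $\mathbf g_i\mathbf g_i^\top$, where $\mathbf g_1,\dots,\mathbf g_m$ are unit vectors. For $1\le q\le N$ and $0<\gamma\le1$, call the vectors *$(q,\gamma)$-separated* if each is at distance at least $\gamma$ from the span of any $q$ or fewer others. This follows from a lower bound $\gamma$ on the smallest singular value of every $q+1$ vectors, the usual condition for sparse coding of *vectors* to be well-posed.

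**Lemma 3.** *For $(q,\gamma)$-separated vectors, there exist $\mathbf h_1,\dots,\mathbf h_m$ with*

$$
\langle\mathbf h_j,\mathbf g_j\rangle=1,\qquad\|\mathbf h_j\|\le\frac2\gamma,\qquad|\langle\mathbf h_j,\mathbf g_i\rangle|\le\nu\triangleq\frac2{\gamma\sqrt q}\quad(i\ne j). \tag{4}
$$

*Proof.* Let $\mathcal K$ be the convex hull of $\mathbf 0$ and the vectors $\pm\mathbf g_i/\nu$, $i\ne j$. Each point of $\mathcal K$ is the mean of a random vector taking these values. Averaging $q$ independent copies shows that the point is within $1/(\nu\sqrt q)=\gamma/2$ of a combination of at most $q$ of the $\mathbf g_i$. Hence $\mathbf g_j$ is at distance at least $\gamma/2$ from $\mathcal K$. By convex separation, some unit vector $\mathbf w$ satisfies

$$
\langle\mathbf w,\mathbf g_j\rangle\ge\gamma/2+\max_{i\ne j}|\langle\mathbf w,\mathbf g_i\rangle|/\nu .
$$

Take $\mathbf h_j=\mathbf w/\langle\mathbf w,\mathbf g_j\rangle$. ∎

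**Theorem 3.** *Suppose $L\le N^{1/4}$ and the vectors $\mathbf g_i$ are $(q,\gamma)$-separated. If at least half of the updates have $\Lambda$-bounded $s$-sparse codes in $\{\mathbf g_i\mathbf g_i^\top\}$, then*

$$
s=\Omega\big(\gamma N\sqrt q/L^4\big).
$$

*The same bound holds with $\gamma=1$ if separation is replaced by $|\langle\mathbf g_i,\mathbf g_j\rangle|\le1/\sqrt q$ for all $i\ne j$.*

The hypothesis does not make the codes stable. For example, a union of polynomially many random orthonormal bases typically meets the last condition with $q=\Omega(N/\log N)$. Yet any two of the bases give a linear dependence among $2N$ atoms, since the atoms of each sum to $\mathbf I$. Theorem 3 still gives $s=\tilde\Omega(N^{3/2})$ for polynomial $\Lambda$.

The proof shows that large cancellations can be predicted from a short sample of the code. They therefore carry little information about the update. See Appendix B.

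## V. Dictionary Construction

We now show that Theorem 1 cannot be improved. The construction handles every symmetric rank-2 update.

**Theorem 4.** *Let $0<\epsilon<1$, let $1\le\ell\le N$ be an integer, and put $t=\lceil N/\ell\rceil$. There is a dictionary of at most $t^2(9/\epsilon)^{2\ell}$ symmetrized outer products in which every symmetric $\mathbf P$ of rank at most 2 has an approximation with relative error at most $\epsilon$, at most $t(t+1)$ atoms, and $\|\mathbf c\|\le\sqrt2\|\mathbf P\|_F$.*

*Proof.* Split the nodes into $t$ blocks of size at most $\ell$. In each block, take an $(\epsilon/3)$-net of the unit sphere with at most $(9/\epsilon)^\ell$ points. The atoms are the normalized nonzero matrices $\mathbf z\mathbf z'^\top+\mathbf z'\mathbf z^\top$, where $\mathbf z,\mathbf z'$ are net points.

Given a unit vector $\mathbf u$, choose in each block the net point nearest to the direction of $\mathbf u$ on that block. Let $\hat{\mathbf u}$ be the projection of $\mathbf u$ onto the span of these $t$ points. Then $\|\hat{\mathbf u}\|\le1$ and $\|\mathbf u-\hat{\mathbf u}\|\le\epsilon/3$. The matrix $\hat{\mathbf u}\hat{\mathbf u}^\top$ is within $2\epsilon/3$ of $\mathbf u\mathbf u^\top$. It combines at most $t(t+1)/2$ orthonormal atoms, with coefficient norm at most 1.

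Apply this to both terms of $\mathbf P=\lambda_1\mathbf u_1\mathbf u_1^\top+\lambda_2\mathbf u_2\mathbf u_2^\top$, the eigen-decomposition, and use $|\lambda_1|+|\lambda_2|\le\sqrt2\|\mathbf P\|_F$. ∎

For $\epsilon=1/100$, these parameters satisfy $s\log^2(em/s)=O(N^2)$ for every $\ell$. Taking $\ell$ proportional to $\log N$ gives the following.

**Corollary 2.** *Fix $\beta>2$ and $\kappa\ge\sqrt2$. Among dictionaries of at most $N^\beta$ atoms, the least sparsity at which half of the updates have $\kappa$-stable codes is $\Theta(N^2/\log^2N)$, with constants depending on $\beta$ and $\kappa$.*

## VI. Conclusion

Low rank does not imply useful sparsity in a stable dictionary representation. With polynomially many atoms, the best stable code for our rank-2 updates saves only a factor of order $\log^2N$ over listing the edges. Cancellation does not restore near-linear sparsity for anchored dictionaries of polynomial size. Nor does it for separated rank-1 dictionaries of polynomial size, when $\gamma\sqrt q\ge N^{\Omega(1)}$ and the coefficients are polynomially bounded.

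These bounds do not exclude short codes for narrow classes of updates, such as those confined to small neighborhoods. They also do not apply to atoms computed from the new observations. We do not know whether the exponents $4/3$ and $3/2$ are tight. For arbitrary dictionaries of polynomial size with arbitrary coefficients, the gap between $N/\log N$ and $N^2/\log^2N$ remains.

## Appendix A: Proof of the Anchored Bound

We prove Theorem 2. Suppose that half of the updates have the required codes, with $s=\lfloor\delta_0N^{4/3}/L^{2/3}\rfloor$ in case (a), or $s=\lfloor\delta_0N^{3/2}/L\rfloor$ in case (b). We derive a contradiction for a small constant $\delta_0$. Note that $s/N\to\infty$.

Choose a constant $\delta\le\delta_1/3$ such that an $N$-element set has at most $e^{\delta_1N/3}$ subsets of size at most $\delta N$. For a large constant $C_0$, put

$$
\Delta=\lceil s/(\delta N)\rceil,\qquad k=\lceil C_0\Delta L\rceil,\qquad p=4k\Delta .
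$$

By decreasing $\delta_0$, we can make $p\Delta L=O(\Delta^3L^2)$ in case (a), or $pL=O(\Delta^2L^2)$ in case (b), any small fixed multiple of $N$. In particular, $k\le p\le\delta_1N/3$.

Let $\mathbf U,\mathbf V$ have the two bases as columns. Write $\boldsymbol\alpha=\mathbf U^\top\mathbf a$, $\boldsymbol\beta=\mathbf U^\top\mathbf b$, $\boldsymbol\alpha'=\mathbf V^\top\mathbf a$ and $\boldsymbol\beta'=\mathbf V^\top\mathbf b$. Fix a code for each balanced update that has one. Then

$$
\mathbf U^\top\mathbf P\mathbf V=\boldsymbol\alpha\boldsymbol\beta'^\top+\boldsymbol\beta\boldsymbol\alpha'^\top=\mathbf R+\mathbf S+\mathbf E,\qquad\|\mathbf E\|_F^2\le10^{-4}N^2/6 .
$$

Here row $i$ of $\mathbf R$ combines $r_i$ vectors $\mathbf V^\top\mathbf z_l$, column $j$ of $\mathbf S$ combines $s_j$ vectors $\mathbf U^\top\mathbf z_l$, and $\sum_i r_i+\sum_j s_j\le s$. Call row $i$ *heavy* if $r_i>\Delta$. At most $\delta N$ rows are heavy.

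### 1) Selecting Columns

Let $J$ be a uniformly random set of $k$ columns. We claim that, with probability $1-o(1)$ over $J,\mathbf x,\mathbf y$,

$$
\big\|\big(\mathbf V^\top(\xi\mathbf b+\zeta\mathbf a-\mathbf z)\big)_J\big\|^2\ge\frac k{16}(\xi^2+\zeta^2) \tag{5}
$$

for all real $\xi,\zeta$ and all $\mathbf z$ in the span of any $2\Delta$ vectors $\mathbf z_l$.

By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ the vectors $\mathbf v_j$, $j\in J$, have total squared mass at least $0.4k$ on each half of the nodes. Fix such a $J$ and $2\Delta$ vectors $\mathbf z_l$. Let $\mathbf H$ project onto the subspace of $\operatorname{span}\{\mathbf v_j:j\in J\}$ orthogonal to these vectors and to $\mathbf 1_{\rm L},\mathbf 1_{\rm R}$. The left side of (5) is at least $\|\xi\mathbf H\mathbf y+\zeta\mathbf H\mathbf x\|^2/4$.

Both $\|\mathbf H\mathbf x\|^2$ and $\|\mathbf H\mathbf y\|^2$ have mean at least $0.4k-2\Delta-2\ge0.39k$, and $\langle\mathbf H\mathbf x,\mathbf H\mathbf y\rangle$ has mean zero. By (3), all three are within $0.05k$ of their means, except with probability $6e^{-\Omega(k)}$. In that event,

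$$
\|\xi\mathbf H\mathbf y+\zeta\mathbf H\mathbf x\|^2\ge0.29k(\xi^2+\zeta^2).
$$

For large $C_0$, a union bound over the $M^{2\Delta}$ choices proves the claim.

For each fixed code, Markov's inequality shows that, with probability at least $1/2$ over $J$,

$$
\sum_{j\in J}s_j\le p,\qquad\|\mathbf E_{\cdot,J}\|_F^2\le\frac{4k}N\|\mathbf E\|_F^2. \tag{6}
$$

We can therefore fix one $J$ such that, with probability at least $1/6$, the update is balanced, has a code, and satisfies (5) and (6). We consider only these updates.

### 2) Decoding Rows

Round the entries of $\boldsymbol\alpha'_J,\boldsymbol\beta'_J$ to multiples of $1/N$, obtaining $\tilde{\boldsymbol\alpha},\tilde{\boldsymbol\beta}$. By (5), for the same $\xi,\zeta,\mathbf z$,

$$
\|\xi\tilde{\boldsymbol\beta}+\zeta\tilde{\boldsymbol\alpha}-(\mathbf V^\top\mathbf z)_J\|\ge\frac{\sqrt k}5\sqrt{\xi^2+\zeta^2}. \tag{7}
$$

The *message* consists of $\tilde{\boldsymbol\alpha}$, $\tilde{\boldsymbol\beta}$, and the list of atoms used in the columns $J$ of $\mathbf S$. There are $e^{O(pL)}$ possible messages. Let $\boldsymbol\theta\in\mathbb R^p$ hold the coefficients of the listed atoms, padded with zeros. Given the message, $\mathbf S_{\cdot,J}$ is a known linear function of $\boldsymbol\theta$.

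For each row $i$ and each $\Delta$-tuple $B$ of vectors $\mathbf z_l$, solve

$$
\min_{\xi,\ \zeta,\ \mathbf z\in\operatorname{span}B}\ \|\xi\tilde{\boldsymbol\beta}+\zeta\tilde{\boldsymbol\alpha}-(\mathbf V^\top\mathbf z)_J-\mathbf S_{i,J}^\top\|^2 .
$$

The minimum-norm solution is linear in $\boldsymbol\theta$, and the optimal value is a quadratic polynomial $q_{i,B}(\boldsymbol\theta)$. Select the first $B$ with the least value, and let $\hat\alpha_i$ be its $\xi$.

If row $i$ is not heavy, the true $\alpha_i$, $\beta_i$ and row of $\mathbf R$ form a candidate. Its residual norm is at most

$$
\eta_i=\|\mathbf E_{i,J}\|+(|\alpha_i|+|\beta_i|)\sqrt k/N .
$$

The selected residual is no larger. Subtracting the two and applying (7) gives $|\hat\alpha_i-\alpha_i|\le10\eta_i/\sqrt k$. By (6) and $\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2\le N$,

$$
\sum_{i\text{ not heavy}}(\hat\alpha_i-\alpha_i)^2\le\frac{200}k\|\mathbf E_{\cdot,J}\|_F^2+\frac{400}N\le\frac N{75}+o(1). \tag{8}
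$$

### 3) Counting Outputs

*Case (a).* We use Warren's bound in the form given in [20]: $K\ge p$ real polynomials of degree at most $d$ in $p$ variables take at most $(8edK/p)^p$ sign vectors in $\{-,0,+\}^K$.

For a fixed message, the selected tuples are determined by the signs of the $NM^{2\Delta}\ge p$ quadratics $q_{i,B}-q_{i,B'}$. There are thus $e^{O(p\Delta L)}$ joint selections. For each of them, $\hat{\boldsymbol\alpha}$ is linear in $\boldsymbol\theta$. So $\hat{\boldsymbol\alpha}$ lies in one of $e^{O(p\Delta L)}$ fixed subspaces of dimension at most $p$.

*Case (b).* Before decoding, round $\boldsymbol\theta$ to multiples of $N^{-2}$. This changes $\mathbf S_{\cdot,J}$ by at most $1/N$ in Frobenius norm, so (8) still holds, with another $o(1)$ term. The entries of $\boldsymbol\theta$ are at most $\Lambda N$ in magnitude. Hence $\hat{\boldsymbol\alpha}$ takes only $e^{O(pL)}$ values, each lying in a fixed line.

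In either case, enlarge each subspace by the coordinate vectors of a possible heavy set, multiply by $\mathbf U$, and adjoin $\mathbf 1_{\rm L}$. For small $\delta_0$, this gives at most $e^{\delta_1N}$ fixed subspaces of dimension at most $\delta_1N$. By (8), with probability at least $1/6$, the vector $\mathbf a$ is within squared distance $N/70$ of one of them.

However, $\mathbf a=(\mathbf 1_{\rm L}+\mathbf x)/2$. By Lemma 2, with probability $1-o(1)$ its squared distance to each of them is at least $(n-N/100)/4>N/9$. This is a contradiction. ∎

## Appendix B: Proof of the Rank-1 Bound

We prove Theorem 3 using only (4). Under the alternative hypothesis, (4) holds with $\mathbf h_j=\mathbf g_j$ and $\gamma=1$.

Suppose $1\le s\le\delta_0\gamma N\sqrt q/L^4$. Put

$$
k=\lfloor\delta_2N/L^2\rfloor,\qquad\lambda=16L/k,
$$

where $\delta_2$ is a small constant chosen at the end, and $\delta_0=\delta_2/2048$. Since $L\le N^{1/4}$, we have $\lambda\le1$ and $k\ge\delta_2N/(2L^2)$. It follows that

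$$
\frac{128L\nu s}k\le\frac14,\qquad\frac{\lambda s}\gamma=O\Big(\frac{\sqrt N}L\Big). \tag{9}
$$

Let $\mathcal S$ be the set of balanced updates that have a code; it has probability at least $1/4$. In this appendix, $\mathbb E$ is the uniform average over $\mathcal S$. Fix a code for each member, and divide $\mathbf P,\mathbf X,\mathbf c$ by $\|\mathbf P\|_F$. Then $|c_i|\le\Lambda$ and $\|\mathbf X\|_F\le1.01$.

We maintain a partition of $\mathcal S$ and an orthogonal projector $\mathbf Q$ that is constant on each cell. A bar denotes the average over a cell. Define the potential

$$
\Phi=\mathbb E\sum_i(c_i-\bar c_i)^2\|\mathbf Q\mathbf g_i\|^2 .
$$

Initially there is one cell, $\mathbf Q=\mathbf I$, and $\Phi\le s\Lambda^2$.

### 1) One Refinement

The mean squared difference of two independent members of a cell is twice the variance. We can therefore choose a reference code $\mathbf c^\circ$ in each cell so that $\mathbf d=\mathbf c-\mathbf c^\circ$ satisfies $\mathbb E\sum_id_i^2\|\mathbf Q\mathbf g_i\|^2\le2\Phi$. Put

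$$
\ell=1+\Big\lfloor\sum_i|d_i|\,\|\mathbf Q\mathbf g_i\|\Big\rfloor\le1+2s\Lambda .
$$

Since $\mathbf d$ has at most $2s$ nonzero entries, Cauchy–Schwarz gives

$$
\mathbb E\,\ell^2\le8s(\Phi+1). \tag{10}
$$

Fix one update. A *draw* selects index $i$ with probability $|d_i|\|\mathbf Q\mathbf g_i\|/\ell$ and returns $\mathbf p=\operatorname{sign}(d_i)\mathbf Q\mathbf g_i/\|\mathbf Q\mathbf g_i\|$. With the remaining probability it returns $\mathbf p=\mathbf 0$. Let $\boldsymbol\Sigma$ be the mean of $\mathbf p\mathbf p^\top$ over a draw. We take two samples of $k$ independent draws.

*The first sample removes dominant directions.* By the matrix Chernoff bound [21], a sum of $k$ independent positive semidefinite $N\times N$ matrices, each with mean $\mathbf I$ and norm at most $R$, has smallest eigenvalue at most $k/2$ with probability at most $Ne^{-k/(8R)}$. Apply this to

$$
(\boldsymbol\Sigma+\lambda\mathbf I)^{-1/2}(\mathbf p\mathbf p^\top+\lambda\mathbf I)(\boldsymbol\Sigma+\lambda\mathbf I)^{-1/2},
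$$

with $R=2/\lambda$. As $Ne^{-L}<1$, some sample satisfies

$$
\frac1k\sum_{r=1}^k\mathbf p_r\mathbf p_r^\top+\lambda\mathbf I\succeq\frac12(\boldsymbol\Sigma+\lambda\mathbf I).
$$

Fix it, and let $\mathbf Q'$ project onto the part of the range of $\mathbf Q$ orthogonal to all $\mathbf p_r$. Multiplying by $\mathbf Q'$ on both sides gives $\mathbf Q'\boldsymbol\Sigma\mathbf Q'\preceq\lambda\mathbf Q'$. Since $\mathbf Q'\mathbf Q=\mathbf Q'$, Jensen's inequality yields, for every matrix $\mathbf M$ with $N$ columns,

$$
\sum_i|d_i|\,\|\mathbf M\mathbf Q'\mathbf g_i\|\le\ell\sqrt\lambda\,\|\mathbf M\|_F. \tag{11}
$$

*The second sample predicts the interference between atoms.* For each $j$, define

$$
f_j=\sum_{i\ne j}d_i\langle\mathbf h_j,\mathbf g_i\rangle\langle\mathbf Q'\mathbf g_i,\mathbf Q'\mathbf g_j\rangle .
$$

This is $\ell$ times the mean, over a draw, of $1_{i\ne j}\langle\mathbf h_j,\mathbf g_i\rangle\langle\mathbf p,\mathbf Q'\mathbf g_j\rangle$. With $w_j=\nu\|\mathbf Q'\mathbf g_j\|$, this variable is bounded by $w_j$ and has second moment at most $\lambda w_j^2$. By Bernstein's inequality, a sum of $k$ copies deviates from its mean by more than $8Lw_j$ with probability at most

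$$
2\exp\Big(-\frac{64L^2}{32L+32L/3}\Big)=2e^{-3L/2}<\frac1m .
$$

We can thus fix a sample whose empirical estimates $\hat f_j$ satisfy

$$
|f_j-\hat f_j|\le\frac{8L\nu\ell}k\|\mathbf Q'\mathbf g_j\|\quad\text{for all }j. \tag{12}
$$

Refine the partition by recording $\ell$ and the signed indices in both samples. Each cell splits into at most $e^{O(kL)}$ cells, and the rank of the projector drops by at most $k$. On each new cell, $\mathbf c^\circ$, $\ell$, $\mathbf Q'$ and all $\hat f_j$ are constant.

### 2) Contraction of the Potential

Now let bars refer to the new cells. Put

$$
\mathbf e=\mathbf c-\bar{\mathbf c}=\mathbf d-\bar{\mathbf d},\qquad\mathbf D=\mathbf X-\bar{\mathbf X}=\sum_ie_i\mathbf g_i\mathbf g_i^\top .
$$

Inequality (11) holds for every member of a new cell, with the same $\ell$ and $\mathbf Q'$. Averaging it, and using the definition of $\ell$, gives

$$
\sum_i|e_i|\,\|\mathbf M\mathbf Q'\mathbf g_i\|\le2\ell\sqrt\lambda\,\|\mathbf M\|_F,\qquad\sum_i|e_i|\,\|\mathbf Q'\mathbf g_i\|\le2\ell. \tag{13}
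$$

The first inequality holds for all $\mathbf M$ at once, so $\mathbf M$ may depend on the update.

By (4),

$$
\mathbf h_j^\top\mathbf D\mathbf Q'\mathbf g_j=e_j\|\mathbf Q'\mathbf g_j\|^2+f_j-\bar f_j .
$$

Multiply by $e_j$, sum over $j$, and average. Since $e_j$ has mean zero on each cell, we may replace $\bar f_j$ by $\hat f_j$, which is also constant there. The new potential is therefore

$$
\Phi'=\mathbb E\sum_je_j\,\mathbf h_j^\top\mathbf D\mathbf Q'\mathbf g_j-\mathbb E\sum_je_j(f_j-\hat f_j).
$$

Using $\|\mathbf D\|_F\le2.02$ with (4), (12) and (13), and then (9) and (10), we obtain

$$
\begin{aligned}
\Phi'&\le\frac{9\sqrt\lambda}\gamma\,\mathbb E\,\ell+\frac{16L\nu}k\,\mathbb E\,\ell^2\\
&\le\frac9\gamma\sqrt{8\lambda s(\Phi+1)}+\frac{\Phi+1}4\ \le\ \frac{\Phi+1}2+\frac{648\lambda s}{\gamma^2}.
\end{aligned}
$$

After $\lceil\log_2(s\Lambda^2+1)\rceil=O(L)$ refinements, $\Phi+1\le3+1296\lambda s/\gamma^2$. Perform one more refinement. By (9) and (10), its value of $\ell$ satisfies

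$$
\sqrt{\lambda\,\mathbb E\,\ell^2}=O(1+\lambda s/\gamma)=O(1+\sqrt N/L). \tag{14}
$$

The final partition has $K\le e^{O(\delta_2N)}$ cells. Its projectors, again denoted $\mathbf Q$, have kernels of dimension $O(\delta_2N)$.

### 3) Testing the Approximation

By (2),

$$
0.45\le\langle\mathbf P(\mathbf I-\mathbf Q),\mathbf T\rangle+\langle(\mathbf P-\mathbf X)\mathbf Q,\mathbf T\rangle+\langle\bar{\mathbf X}\mathbf Q,\mathbf T\rangle+\langle\mathbf D\mathbf Q,\mathbf T\rangle. \tag{15}
$$

We bound the averages of the four terms. Conditioning on $\mathcal S$ increases the mean of a non-negative variable by a factor of at most 4.

The first term is at most $\|\mathbf T(\mathbf I-\mathbf Q)\|_F\le1$, and

$$
\|\mathbf T(\mathbf I-\mathbf Q)\|_F^2=\frac{\|(\mathbf I-\mathbf Q)\mathbf x\|^2+\|(\mathbf I-\mathbf Q)\mathbf y\|^2}N .
$$

For small $\delta_2$, Lemma 2 bounds its average by $0.1+o(1)$.

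The second term is at most $0.01$.

In the third term, $\bar{\mathbf X}\mathbf Q$ is one of $K$ fixed matrices of norm at most $1.01$. Lemma 1 with $s=1$ bounds its average by $7\log(eK)/n$, which is at most $0.1$ for small $\delta_2$.

For the fourth term, let $G$ be the largest of all $|\langle\mathbf x,\mathbf g_i\rangle|$ and $|\langle\mathbf y,\mathbf g_i\rangle|$. Hoeffding's inequality and a union bound give $\mathbb E\,G^2=O(L)$. Applying (13) with $\mathbf M=\mathbf x^\top$ and $\mathbf M=\mathbf y^\top$,

$$
|\langle\mathbf D\mathbf Q,\mathbf T\rangle|\le\frac G{\sqrt2\,n}\sum_i|e_i|\big(|\mathbf x^\top\mathbf Q\mathbf g_i|+|\mathbf y^\top\mathbf Q\mathbf g_i|\big)\le2\sqrt2\,G\ell\sqrt{\lambda/n}.
$$

By Cauchy–Schwarz and (14), its average is $O(\sqrt{L/N}+L^{-1/2})=o(1)$.

The right side of (15) thus has average at most $0.21+o(1)$, a contradiction. ∎
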